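# What Approval Ballots Reveal About Single-Crossing Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voters with single-crossing rankings report only which candidates they approve. Constantinescu and Wattenhofer showed how to find in polynomial time one profile of rankings, and one left-to-right order of the voters, that explain the ballots. There may be exponentially many others. We determine exactly which sets of voter orders can arise. They are the sets described by a generalization of PQ-trees, in which Q-nodes carry connected partial orders of dimension at most two and a third kind of node interleaves its children freely. The tree can be computed in polynomial time, and every tree with $n\ge2$ leaves comes from an election with at most $2n-2$ candidates. The same trees characterize the colorful graphs of approval elections. We deduce that counting the voter orders is #P-complete, although they can be efficiently sampled and approximately counted. Finally, without knowing the voter order, we find in polynomial time the comparisons shared by all single-crossing explanations, as well as the possible and necessary Condorcet winners.

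## 1 Introduction

An explanation of an election need not be the true one. Approval ballots leave many comparisons between candidates unstated, and an authority that fills in the gaps can rely only on conclusions that do not depend on how it did so.

Suppose the electorate is known to be *single-crossing*: the voters can be lined up along an *axis* so that the opinion on each pair of candidates switches at most once. Elkind and Lackner [8] asked whether one can efficiently test if given approval ballots are compatible with this assumption. Constantinescu and Wattenhofer [3] gave such a test. Their algorithm orients an auxiliary *colorful graph* and returns one axis, together with one profile of rankings.

The assumption can carry real information. Consider nine voters, of whom voters 1, 2, 3 approve $\{a\}$, voter 4 approves $\{a,c\}$, voter 5 approves $\{c\}$, voter 6 approves $\{b,c\}$, and voters 7, 8, 9 approve $\{b\}$. There are many axes, but each of them places voter 5 between the groups $\{1,2,3\}$ and $\{7,8,9\}$. Hence voters $5,\dots,9$ prefer $c$ to $a$, and voters $1,\dots,5$ prefer $c$ to $b$. The candidate with the fewest approvals is the Condorcet winner in every single-crossing explanation.

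To draw such conclusions in general, we need to understand all axes at once. For pairwise distinct full rankings, the axis is unique up to reversal. For approval ballots we ask: *which sets of linear orders occur as the set of all axes of an election?*

**Our Contribution.** We answer this question with a structure that we call a *PQS-tree*. Whenever an approval profile has an axis, its axes are exactly the orders described by a PQS-tree, computable in polynomial time (Theorem 7). Conversely, every PQS-tree on $n\ge2$ voters arises from a profile with at most $2n-2$ candidates (Theorem 8). This also determines which colorful graphs approval ballots can induce (Corollary 9).

The tree lets us sample a uniformly random axis and approximate the number of axes. The converse shows that exact counting is #P-complete, even for possibly Euclidean profiles with a single color (Theorem 10). It also shows that deciding whether some axis obeys given precedence constraints is NP-complete (Theorem 11).

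We then turn to the hidden rankings. For any two candidates $a,b$, we compute the least possible weight of the voters preferring $a$ to $b$, over all single-crossing explanations and for any given nonnegative weights (Theorem 12). This identifies all forced comparisons and the necessary Condorcet winner, if there is one. We also decide whether a given candidate can be the Condorcet winner, and whether a given ranking can be the majority relation (Theorem 14). These algorithms run in polynomial time and are not told the axis.

**Related Work.** Elkind and Lackner [8] observed that the axis of an approval profile need not be unique. Elkind et al. [7] showed how to pass from an axis to full rankings. Constantinescu and Wattenhofer [3] proved several necessary properties of colorful graphs, one of them with computer assistance. Their theorem on three-colored triangles reappears here as Lemma 5.

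Approval profiles with an axis are also known as ABA-free hypergraphs [13] and as cocomparability bigraphs [11]. Hell et al. [11] recognize the latter in polynomial time, and they prove that the condition we call consistency suffices for an axis to exist. Our Lemmas 3 and 4 are essentially their Proposition 3.2 and its corollaries, which parallel the triangle lemma for comparability graphs [10]. We include short proofs because we must also cover colors with a single edge. To our knowledge, none of these works describes the set of all axes or asks which sets occur.

Our decomposition is modeled on Gallai's description of the transitive orientations of a graph [9] and on the PQ-trees of Booth and Lueker [1]. Possible and necessary winners were introduced by Konczak and Lang [15], and Walsh [17] studied them for single-peaked preferences.

**Technical Overview.** Call two voters *rivals* if neither ballot contains the other. The ballots constrain only the relative order of rivals, and they group the rival pairs into colors that must be oriented as a unit. We show that one of three things happens. The rivalry graph is disconnected, or one color touches every voter, or the voters split into groups with a separate color between every two groups. Recursing gives the tree. In the second case the spanning color induces a partial order on groups of voters. Its incomparable pairs are ordered by inclusion of ballots, so it has dimension at most two. For the converse, we turn the two linear orders defining such a partial order into two nested families of candidates. The candidates of the subtrees are then inserted into one of these families. The algorithms for rankings and winners are dynamic programs on the tree.

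## 2 Preliminaries

All orders are strict. A partial order is *connected* if its comparability graph is connected. It has *dimension at most two* if it is the intersection of two linear orders. By a theorem of Dushnik and Miller [5], this holds if and only if its incomparable pairs are exactly the comparable pairs of some other partial order. We write $e(\Pi)$ for the number of linear extensions of $\Pi$.

Voters $V=[n]$ have weak orders, that is, rankings with ties, over a set $C$ of candidates. In an *approval profile*, voter $v$ prefers the members of her ballot $A_v\subseteq C$ to the other candidates and is otherwise indifferent. A profile of linear orders is *single-crossing along* an order $\triangleleft$ of $V$ if, for all $a,b\in C$, the voters preferring $a$ to $b$ form a prefix or a suffix of $\triangleleft$. A *completion* extends each weak order to a linear order so that the result is single-crossing along some $\triangleleft$. Any such $\triangleleft$ is an *axis*, and a profile with an axis is *possibly single-crossing* (PSC).

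Let $V_{ab}$ be the set of voters who strictly prefer $a$ to $b$. An order of $V$ *separates* the profile if each $V_{ab}$ lies entirely before or entirely after $V_{ba}$. Every axis does so. The converse is due to Elkind et al. [7], and we need a small addition to it.

**Lemma 1.** *If $\triangleleft$ separates a profile of weak orders, then the profile has a completion along $\triangleleft$. Moreover, let $a\ne b$ and let $D$ be a prefix of $\triangleleft$ that contains $V_{ab}$ and avoids $V_{ba}$. Then the completion can be chosen so that every voter outside $D$ prefers $b$ to $a$.*

*Proof.* List the weak orders along $\triangleleft$ as $W_1,\dots,W_n$. For a list of weak orders ending with a linear order, let $\operatorname{lex}$ be the linear order that compares two candidates by the first member of the list not indifferent between them. Fix a linear order $\tau$ with $b$ above $a$, and put
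$$R_1=\operatorname{lex}(W_n,\dots,W_1,\tau),\qquad R_2=\text{the reverse of }\operatorname{lex}(W_1,\dots,W_n,\tau).$$
Whenever $V_{cd}$ and $V_{dc}$ are both nonempty, $R_1$ and $R_2$ agree with the later of the two groups. For $R\in\{R_1,R_2\}$, give voter $i$ the ranking $\operatorname{lex}(W_i,\dots,W_n,R)$.

If all voters are indifferent between $c$ and $d$, all these rankings agree on the pair. Otherwise, say the first voter who is not indifferent belongs to $V_{cd}$. The voters up to the last member of $V_{cd}$ rank $c$ above $d$, and all later voters agree with $R$. So we have a completion.

The voters outside $D$ rank $b$ above $a$ provided that $R$ does. This holds for $R_1$ if $V_{ab}=\varnothing$, and for $R_2$ otherwise. ∎

From now on, profiles are approval profiles unless stated otherwise. The *rivalry graph* $G$ joins two voters if they are rivals. The *block* of a pair of candidates $(a,b)$ is $V_{ab}\times V_{ba}$. A pair $(u,v)$ lies in some block exactly when $u$ and $v$ are rivals.

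Let $\sim$ be the equivalence relation on ordered pairs of rivals generated by lying in a common block, and call its equivalence classes simply *classes*. Equivalent pairs are joined by a sequence of *steps*, each of which stays inside a block and changes one coordinate. These steps are the edges of the formula graph of [3].

The reverse $\overline K$ of a class $K$ is also a class, and the corresponding edges of $G$ form a *color*. We write $\operatorname{span}(K)$ for the set of voters appearing in $K$. Since a step keeps one voter, the edges of each color form a connected graph. Lemma 1 gives
$$\triangleleft\text{ is an axis}\iff\text{for every class }K,\ \triangleleft\text{ contains }K\text{ or }\overline K.\tag{1}$$

A profile is *consistent* if $K\ne\overline K$ for every class $K$. By (1), PSC profiles are consistent. The *colorful graph* of [3] is defined exactly for consistent profiles. It is obtained by choosing one of $K,\overline K$ for each color and discarding the colors with a single edge. We keep those colors.

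## 3 Rivals and Triangles

In this section, we describe how a color interacts with one further voter.

**Lemma 2.** *If $u$ and $u'$ are not rivals and $x$ is a rival of both, then $(u,x)\sim(u',x)$.*

*Proof.* Say $A_u\subseteq A_{u'}$. Choose $a\in A_u\setminus A_x$ and $b\in A_x\setminus A_{u'}$. Both pairs lie in the block of $(a,b)$. ∎

**Lemma 3.** *Let $u,v,x$ be pairwise rivals and let $K$ be the class of $(u,v)$. Suppose that $(u,x)\notin K$ and $(x,v)\notin K$. Then for every $(u',v')\in K$, voter $x$ is a rival of $u'$ and $v'$, with $(u',x)\sim(u,x)$ and $(x,v')\sim(x,v)$. In particular, $x\notin\operatorname{span}(K)$.*

*Proof.* The conclusion for $(u',v')$ implies the hypothesis for $(u',v')$, so it suffices to treat one step. By reversing all pairs if necessary, we may assume that the step goes from $(u,v)$ to $(u',v)$. Thus $u,u'\in V_{ab}$ and $v\in V_{ba}$ for some $a,b$.

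By hypothesis, $x$ lies in neither $V_{ab}$ nor $V_{ba}$. Complementing all ballots does not change the collection of blocks. After doing so and exchanging $a$ with $b$ if necessary, we may assume that $x$ approves neither $a$ nor $b$.

Choose $c\in A_x\setminus A_u$. If $v$ approved $c$, the block of $(a,c)$ would contain $(u,v)$ and $(u,x)$, against the hypothesis. So $c\notin A_v$. If $u'$ approved $c$, the block of $(c,b)$ would contain $(u',v)$ and $(x,v)$, again against the hypothesis. So $c\notin A_{u'}$, and the block of $(a,c)$ contains $(u,x)$ and $(u',x)$. ∎

**Lemma 4.** *Let $K$ be a class.*

*(a) If $(u,v)\in K$ and $x\in\operatorname{span}(K)\setminus\{u,v\}$ is a rival of $u$ or of $v$, then $(u,x)\in K$ or $(x,v)\in K$.*

*(b) A voter outside $\operatorname{span}(K)$ is a rival of all voters in $\operatorname{span}(K)$ or of none.*

*(c) If $K\neq\overline K$, then $K$ is a partial order.*

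*Proof.* Let $(u,v)\in K$ and $x\notin\{u,v\}$. If $x$ is a rival of exactly one of $u,v$, then Lemma 2 gives $(u,x)\in K$ or $(x,v)\in K$. Together with Lemma 3, this proves (a). Together with the connectivity of colors, it proves (b). For (c), let $(u,v),(v,x)\in K$. Since $K\ne\overline K$, we have $x\ne u$ and $(x,v)\notin K$. Hence $(u,x)\in K$ by (a). ∎

**Lemma 5.** *If the edges of a triangle $u,v,x$ have three different colors, then the classes of $(u,v)$, $(u,x)$ and $(v,x)$ are $U\times W$, $U\times X$ and $W\times X$ for some pairwise disjoint sets $U,W,X$.*

*Proof.* Call the three classes $K,L,J$, and write $t(\cdot)$ and $h(\cdot)$ for the sets of first and second coordinates of a class. Applying Lemma 3 to each side of the triangle gives
$$\begin{aligned}
t(K)\times\{x\}&\subseteq L, & h(K)\times\{x\}&\subseteq J,\\
t(L)\times\{v\}&\subseteq K, & \{v\}\times h(L)&\subseteq J,\\
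\{u\}\times t(J)&\subseteq K, & \{u\}\times h(J)&\subseteq L.
\end{aligned}$$
So we can put $U=t(K)=t(L)$, $W=h(K)=t(J)$ and $X=h(L)=h(J)$. For each $x'\in X$, the triangle $u,v,x'$ has the same three classes, and therefore $U\times\{x'\}\subseteq L$. Thus $L=U\times X$, and the other two equalities follow by symmetry. The sets are disjoint because nobody is her own rival. ∎

## 4 PQS-Trees, the Main Result

A *PQS-tree* $T$ is a rooted tree whose leaves are the voters. We identify each node with the set of leaves below it. Every internal node has one of three types, which specifies the *admissible* orders on its children.

- A *P-node* has at least three children. Every linear order is admissible.
- A *Q-node* has at least two children and carries a connected partial order on them of dimension at most two. This order and its reverse are admissible.
- An *S-node* (for "shuffle") has at least two children. Only the empty order is admissible.

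The *lift* of an order on children $M_1,\dots,M_k$ is the union of the products $M_i\times M_j$ with $M_i$ below $M_j$. Choose an admissible order at every internal node and take the union of the lifts. The result is a partial order on $V$, which we call a *configuration*. The *frontier* of $T$ is the set of all linear extensions of all configurations. If there are no S-nodes and all Q-nodes carry linear orders, this is the set of orders represented by an ordinary PQ-tree. In general, a node need not be consecutive in an order of the frontier.

The *classes of $T$* are the lifts of the two admissible orders at each Q-node, and the products $M_i\times M_j$ of distinct children at each P-node.

**Lemma 6.** *If a profile and a PQS-tree have the same classes, then the set of axes is the frontier of the tree. Each axis extends exactly one configuration.*

*Proof.* By (1), an order is an axis exactly when it contains one of the two lifts at every Q-node, and places any two children of a P-node one entirely before the other. The latter condition means that it orders those children linearly. So the axes are the orders extending some configuration, and the configuration can be read off from the axis. ∎

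For example, take the seven-voter profile in Fig. 2 of [3], whose ballots are $\{b,e,g\}$, $\{c\}$, $\{d,f\}$, $\{b\}$, $\{d\}$, $\{a,f\}$, $\{g\}$. The root of its tree is a P-node with children $\{1,4,7\}$, $\{2\}$ and $\{3,5,6\}$. The first child is an S-node whose children are the leaf 1 and a Q-node with order $4<7$. The last is a Q-node with $3<6$ and $5<6$. There are $3!\cdot6\cdot4=144$ axes.

### 4.1 From Ballots to Trees

**Theorem 7.** *Given a consistent approval profile, one can compute in polynomial time a PQS-tree with the same classes. Its frontier is the set of all axes.*

*Proof.* Call $M\subseteq V$ *closed* if every color with an edge inside $M$ has all its edges inside $M$. The set $V$ is closed. Given a closed $M$ with $|M|\ge2$, we will make it a node by splitting it into children, in such a way that the rival pairs joining different children form entire classes, namely the classes of that node. Every other color inside $M$ is connected and has no edge between children, so the children are closed. We can therefore recurse, and Lemma 6 finishes the proof. There are three cases.

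*Case 1: $G[M]$ is disconnected.* Make $M$ an S-node whose children are the components.

*Case 2: some class $K$ has span $M$.* Delete the color of $K$ from $G[M]$, and let the children be the components of what remains.

Let $uu'$ be a remaining edge and let $(u,v)\in K$. Then $u'\ne v$ and $(u,u')\notin K$, so Lemma 4(a) gives $(u',v)\in K$. The same argument applies to $\overline K$. Hence $K$ is a union of products of children. It contains no pair within one child, since it would then contain a pair $(v,v)$. So there are at least two children, and $K$ is the lift of a relation $Q$ on them. This relation is a partial order by Lemma 4(c). It is connected because the color of $K$ is connected and spans $M$.

Pick one voter from each child. Two children are incomparable in $Q$ exactly when the chosen voters have nested ballots. Inclusion of ballots, with equal ballots ordered by voter number, is a partial order. By the Dushnik–Miller theorem, $Q$ has dimension at most two. Make $M$ a Q-node carrying $Q$.

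*Case 3: $G[M]$ is connected and no class has span $M$.* Choose a class $K$ inside $M$ with the largest span, and fix $(u,v)\in K$.

Consider any $x\in M\setminus\operatorname{span}(K)$ with a rival in $\operatorname{span}(K)$. We claim that $u,v,x$ is a three-colored triangle. It is a triangle by Lemma 4(b), and its edges at $x$ do not have the color of $K$. By Lemma 3, the color of $ux$ touches all first coordinates of $K$, and the color of $vx$ touches all second coordinates. If these colors were equal, their span would contain $\operatorname{span}(K)\cup\{x\}$, contradicting the choice of $K$. This proves the claim.

Such an $x$ exists by connectivity, so Lemma 5 shows that $K=M_1\times M_2$ for some sets $M_1,M_2$. Extend these to a maximal family $M_1,\dots,M_k$ of disjoint subsets of $M$ such that $M_i\times M_j$ is a class whenever $i\ne j$.

Suppose the family does not cover $M$. Then some uncovered $x\in M$ has a covered rival, and by Lemma 4(b) she is a rival of every covered voter. By the claim and Lemma 5, there is a set $X\ni x$ such that $M_1\times X$ and $M_2\times X$ are classes. Now let $w\in M_i$ with $i\ge3$. The color of $uw$ does not touch $x$. Every edge with the color of $ux$ has an end in $M_1$, and $wx$ has none. So the triangle $u,w,x$ is three-colored, and $M_i\times X$ is a class by Lemma 5. It follows that $X$ is disjoint from every $M_i$, and $X\subseteq M$ because $M$ is closed. This contradicts maximality.

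Thus the family partitions $M$, and $k\ge3$ because $K$ does not span $M$. Make $M$ a P-node with these children.

The classes can be computed in polynomial time, and each case is an explicit polynomial-time construction from them. ∎

Since frontiers are nonempty, this also recovers the result of [11] that consistent profiles are PSC.

### 4.2 From Trees to Ballots

We now show that approval ballots impose no further restriction on the tree.

**Theorem 8.** *Given a PQS-tree with $n\ge2$ leaves, one can construct in polynomial time an approval profile with the same classes and at most $2n-2$ candidates.*

*Proof.* We build a profile on the voters of each node, from the leaves up. A leaf has no candidates. Consider a node with children $M_1,\dots,M_k$, whose profiles have disjoint candidate sets $C_1,\dots,C_k$. The voters of $M_i$ keep their opinions on $C_i$. Each voter of another child will approve all of $C_i$ or none of it, so the blocks of pairs within $C_i$ do not change. We must check that the remaining blocks generate exactly the classes of the node.

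*P-nodes.* Nobody outside $M_i$ approves a candidate of $C_i$. Add a candidate $p_i$ approved by exactly the voters of $M_i$. The blocks formed by $p_i$ and a member of $C_i$ are empty. For $i\ne j$, a candidate of $C_i\cup\{p_i\}$ and a candidate of $C_j\cup\{p_j\}$ have a block inside $M_i\times M_j$. For $(p_i,p_j)$, the block is all of $M_i\times M_j$.

*Q-nodes and S-nodes.* Let $Q$ be an admissible order. Choose permutations $\alpha,\beta$ of $[k]$ such that $i<_Qj$ exactly when $\alpha_i<\alpha_j$ and $\beta_i<\beta_j$. They can be found in polynomial time [10]. Add candidates $a_s$ and $b_s$ for $1\le s<k$. A voter of $M_i$ approves
$$a_s\text{ if }\alpha_i\le s,\qquad b_s\text{ if }\beta_i>s,\qquad\text{all of }C_j\ (j\ne i)\text{ if }\alpha_i<\alpha_j,$$
and disapproves of these candidates otherwise.

Two candidates with nested sets of supporters have empty blocks. This applies to any two of the $b_t$. It also applies to any two of the remaining candidates, unless both lie in the same $C_i$. So, up to reversal, only the blocks of pairs $(c,b_t)$ remain, where $c$ is some $a_s$ or belongs to some $C_h$.

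Suppose that such a block contains $(u,v)$ with $u\in M_i$ and $v\in M_j$. Then $\beta_i\le t<\beta_j$, so $i\ne j$. Since $u$ approves $c$ and $v$ does not, we also have $\alpha_i<\alpha_j$. Hence the block lies in the lift of $Q$. For an S-node the lift is empty, and we are done.

For a Q-node, it remains to show that the lift is one class. If $i$ is not maximal, the block of $(a_{\alpha_i},b_{\beta_i})$ contains $M_i\times M_j$ for all $j>_Qi$. If $j$ is not minimal, the block of $(a_{\alpha_j-1},b_{\beta_j-1})$ contains $M_i\times M_j$ for all $i<_Qj$. Thus products with the same first factor, or the same second factor, lie in one class. If $i<_Qj<_Ql$, then $M_i\times M_j$ and $M_j\times M_l$ both lie in the class of $M_i\times M_l$. So any two products that share a child lie in one class, and the connectivity of $Q$ gives the claim.

A node with $k$ children adds at most $2(k-1)$ candidates. The numbers $k-1$ sum to $n-1$ over the tree. ∎

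Together, the two theorems answer our question.

**Corollary 9.** *Let $n\ge2$. A nonempty set of linear orders of $V$ is the set of axes of an approval profile if and only if it is the frontier of a PQS-tree. An edge-colored directed graph on $V$ is the colorful graph of an approval profile if and only if its colors are the classes of some PQS-tree that have at least two pairs, one taken from each pair $K,\overline K$.*

## 5 Counting and Constraining the Axes

In this section, we use both directions of the characterization. For a PQ-tree, it is easy to count the represented orders, and one can decide in polynomial time whether one of them extends a given partial order [14]. Both tasks are hard for the axes of an approval profile.

We rely on three results about linear extensions. Computing $e(\Pi)$ is #P-complete for partial orders of dimension two [4]. For arbitrary partial orders, $e(\Pi)$ has a fully polynomial randomized approximation scheme (FPRAS) [2, 6]. An exactly uniform linear extension can be sampled in expected polynomial time [12].

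**Theorem 10.** *Suppose that the tree of a PSC approval profile has $q$ Q-nodes, and that its P-nodes have $k_1,\dots,k_p$ children. For any configuration $\Pi$, the number of axes is*
$$2^q\,k_1!\cdots k_p!\;e(\Pi).$$
*This number has an FPRAS, and a uniformly random axis can be sampled in expected polynomial time. Computing the number exactly is #P-complete, even if there is one color and all ballots are intervals of a common order of the candidates.*

*Proof.* There are $2^qk_1!\cdots k_p!$ configurations. By Lemma 6, it suffices to show that they have equally many linear extensions.

A linear extension on a node consists of a linear extension on each child, together with a word recording which child occupies each position. The word has $|M_i|$ letters $i$, and all letters $i$ must precede all letters $j$ whenever $M_i$ is below $M_j$. At a P-node there is one such word for every admissible order. At a Q-node, reversing the order reverses the words. An S-node has only one admissible order. The formula follows by induction, and it gives the FPRAS. To sample an axis, choose a uniform configuration and then a uniform linear extension of it.

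Membership in #P follows from (1). For hardness, take a partial order $Q$ of dimension two and add a greatest element. This makes it connected, keeps its dimension at most two, and preserves $e(Q)$. Apply Theorem 8 to a single Q-node carrying this order on $k$ leaves. The resulting profile has one color and $2e(Q)$ axes. Every ballot is an interval of $a_1,\dots,a_{k-1},b_1,\dots,b_{k-1}$. ∎

The interval condition is equivalent to being possibly Euclidean [8]. The formula also says when the axis is determined. For $n\ge3$, a PSC approval profile has a unique axis up to reversal if and only if every two voters are rivals and there is only one color.

**Theorem 11.** *Given a PSC approval profile and a partial order on its voters, it is NP-complete to decide whether some axis extends that order.*

*Proof.* Membership in NP follows from (1). We reduce from 3-SAT, assuming that at least two variables occur. The root of our tree is an S-node with one Q-node child for each variable $x$ that occurs. The children of this Q-node are leaves: a voter $z_x$, and two voters $p_o,q_o$ for each occurrence $o$ of $x$. Voter $z_x$ is below all the others. The only further relations are $q_o<p_o$ for positive occurrences and $p_o<q_o$ for negative ones. This order is connected and has dimension at most two, so Theorem 8 provides a profile.

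Configurations correspond to truth assignments, where the stated order means "true" and its reverse means "false". We then have $p_o<q_o$ exactly when the literal at $o$ is false. For each clause with occurrences $o_1,o_2,o_3$, require $q_{o_j}$ to precede $p_{o_{j+1}}$, with indices modulo 3. These requirements involve disjoint pairs of voters, so they form a partial order.

A configuration has a linear extension meeting the requirements exactly when its union with them is acyclic. Each $z_x$ is a source or a sink of this union. Deleting these voters leaves one hexagon per clause, and a hexagon is a directed cycle exactly when all three of its literals are false. ∎

## 6 Recovering Comparisons and Winners

In this section, we answer questions about all completions of a PSC approval profile, over all of its axes.

### 6.1 Pairwise Comparisons

**Theorem 12.** *Given a PSC approval profile, distinct candidates $a,b$ and nonnegative rational weights on the voters, one can compute in polynomial time the minimum, over all completions, of the total weight of the voters preferring $a$ to $b$.*

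*Proof.* Put $X=V_{ab}$. The voters of $V_{ba}$ never prefer $a$ to $b$, so we may change their weights to $\infty$. For a configuration $\Pi$, let $D_\Pi$ consist of $X$ and all voters below a member of $X$. We claim that the answer is the least weight of $D_\Pi$ over all $\Pi$.

Take a completion and, reversing its axis if necessary, assume that the voters preferring $a$ to $b$ form a prefix. This prefix contains $D_\Pi$ for the configuration $\Pi$ that the axis extends. Conversely, if $D_\Pi$ has finite weight, then it avoids $V_{ba}$. It is a prefix of some linear extension of $\Pi$, so Lemma 1 gives a completion in which only members of $D_\Pi$ prefer $a$ to $b$. This proves the claim.

For a node $M$, let $g(M)$ be the corresponding minimum for $X\cap M$ in the subtree of $M$. At a leaf, $g$ is the weight of the voter if she is in $X$, and zero otherwise. At an internal node, fix an admissible order. A child that lies below a child meeting $X$ contributes its full weight. Every other child $M_i$ contributes $g(M_i)$, independently of the rest.

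At a Q-node or an S-node, we try the at most two admissible orders. At a P-node, it is optimal to put the children that miss $X$ last. The cost then depends only on which of the children meeting $X$ comes last among them, and we try each one. ∎

With all weight on one voter, this decides whether she prefers $a$ to $b$ in every completion. With unit weights, it decides whether a strict majority does so. Hence we can test whether a candidate is a *necessary Condorcet winner*, that is, whether it beats every other candidate by a strict majority in every completion.

### 6.2 Possible Winners

A *possible* Condorcet winner must win all its comparisons in the same completion, so we cannot treat the pairs separately. We will add voters to the profile and ask whether they fit in the middle of an axis.

**Lemma 13.** *Given a PQS-tree and a nonempty set $Z$ of voters, one can compute in polynomial time all $t$ such that some order in the frontier lists $Z$ consecutively, after exactly $t$ other voters.*

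*Proof.* Label the voters of $Z$ *middle*, and label every other voter *left* or *right*. A labeling is *monotone* for a configuration if labels never decrease along it, where left $<$ middle $<$ right. For a node $M$, let $I(M)$ be the set of possible numbers of left voters, over all labelings of $M$ that are monotone for some configuration of its subtree. We want $I(V)$.

If $M$ misses $Z$, then $I(M)=\{0,\dots,|M|\}$. For a leaf in $Z$, we have $I(M)=\{0\}$. For any other node, call a child *marked* if it meets $Z$, and fix an admissible order. A child $M_i$ below a marked child has no right voters, so it must contribute $|M_i\setminus Z|$. A child above a marked child has no left voters, so it must contribute $0$. Let $I'(M_i)\subseteq I(M_i)$ be the set of values that obey these restrictions.

We claim that the attainable totals are exactly the sums of one value from each $I'(M_i)$. Every attainable total has this form. For the converse, call a child *loose* if it is unmarked and incomparable with all marked children. Let $M_i$ be below $M_j$. If both are marked, the restrictions make the labels monotone between them. Otherwise, unless both are loose, transitivity shows that $M_i$ is unmarked and below a marked child, or $M_j$ is unmarked and above one. Then $M_i$ is entirely left or $M_j$ is entirely right, and the labels are again monotone. Finally, the loose children can jointly supply any number of left voters up to their total size: label a prefix of a linear extension of their union left. This proves the claim.

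At a Q-node or an S-node, we try all admissible orders. At a P-node, we try all choices of the first and the last marked child, which determine the restrictions on the marked children. Each unmarked child must go before or after all marked children, and it can freely contribute $|M_i|$ or $0$. All sets involved are subsets of $\{0,\dots,n\}$, so their sums can be computed in polynomial time. ∎

**Theorem 14.** *Given a PSC approval profile and a weak order $\rho$ on the candidates, one can decide in polynomial time whether the strict majority relation of some completion extends $\rho$. In particular, the possible Condorcet winners can be found in polynomial time.*

*Proof.* An axis has one median voter if $n$ is odd and two if $n$ is even. In either case, $t=\lfloor(n-1)/2\rfloor$ voters precede the medians. A prefix or suffix is a strict majority exactly when it contains all medians. So, as in the representative voter theorem [16], the majority relation extends $\rho$ exactly when the ranking of each median does. We try all $O(n^2)$ choices of the set $N$ of medians.

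Let $B_1\subset\dots\subset B_r$ be the unions of the top $1,\dots,r$ indifference classes of $\rho$. A ranking extends both $\rho$ and the ballot $A_v$ exactly when $A_v$ and all $B_i$ are initial segments of it. We therefore discard $N$ unless, for each $v\in N$, the ballot $A_v$ is nested with every $B_i$.

For each $v\in N$, add $r$ new voters with ballots $B_1,\dots,B_r$, and call them her *companions*. Let $Z$ consist of $N$ and all companions. We claim that a suitable completion with medians $N$ exists if and only if the enlarged profile has an axis listing $Z$ consecutively after exactly $t$ voters.

Given such a completion, give the companions of $v$ her ranking and place them next to her. This yields the required axis.

Conversely, take such an axis. The companions have no rivals in $Z$, so by (1) we may move them within $Z$ until each median is consecutive with her companions. Replace each of these groups by a single voter, who orders the candidates by the number of ballots in the group that approve them. The ballots in a group are nested, so this voter strictly prefers $a$ to $b$ exactly when some member of the group does. Hence the contracted order separates the resulting profile of weak orders. Lemma 1 gives a completion in which each median extends both her ballot and $\rho$. This proves the claim.

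If the enlarged profile is not consistent, it has no axis. Otherwise, Theorem 7 and Lemma 13 test the condition of the claim. For the last statement, let $\rho$ put one candidate first and tie all others. ∎

## 7 Conclusions and Future Work

We showed that the sets of axes of PSC approval profiles are exactly the frontiers of PQS-trees, and that the same trees describe their colorful graphs. Although the axes are hard to count, the tree makes it possible to find the forced comparisons and the possible and necessary Condorcet winners in polynomial time.

Our winner algorithm uses the fact that the majority relation depends only on the median voters. Rules such as plurality and Borda depend on all voters, and we do not know the complexity of finding their possible winners over single-crossing completions. We also sample axes rather than completions. An efficient sampler for completions would let an authority estimate how often each possible winner wins.
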